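# Polylogarithmic Competitive Ratios for Online Bike-Dock Reallocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an online version of the dock reallocation problem in a bike sharing system. In each round, nonnegative multimodular costs are revealed at $n$ stations, and then both docks and bikes may be moved at a price equal to the distance travelled. Against an oblivious adversary, the randomized competitive ratio is $\Theta(\log n)$ when all distances are equal, and $O(\log^3 n\,\log^2(2\Delta))$ in every metric of aspect ratio $\Delta$. These bounds do not depend on the numbers of docks, bikes and rounds. The ratio becomes $\Omega(\sqrt n)$ if bikes move for free, or if the costs are only assumed to be convex. For docks alone, with nonincreasing convex costs, we obtain $O(\log^3 n)$ in every metric.

## 1. Introduction

The dock reallocation problem of Freund, Henderson, and Shmoys [10] asks how the docks and bikes of a bike sharing system should be redistributed to reduce the number of dissatisfied users. The cost of a station depends jointly on its open docks and its bikes, and it is multimodular (see Section 2). Polynomial-time algorithms are given in [10, 17], and Shioura [18] proved a linear proximity bound for the scaled problem. These results concern one reallocation for known costs. Here we consider a sequence of reallocations, each made without knowing how the costs will change later.

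Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of stations, and let $\rho$ be a metric on $N$. Its *aspect ratio* $\Delta$ is the ratio of the largest to the smallest positive distance. Station $i$ holds $d(i)$ open docks and $b(i)$ bikes, hence $x(i)=d(i)+b(i)$ docks in total. An *allocation* is a pair $(d,b)$ with

$$d(N)=D,\qquad b(N)=B,\qquad \ell\le d+b\le u,\qquad d,b\in\mathbb Z^N_+,$$

where $d(X)=\sum_{i\in X}d(i)$ and all data are integers. For $\xi\in\mathbb R^N$ with $\xi(N)=0$, let $\mathrm{tr}(\xi)$ be the minimum cost, with respect to $\rho$, of transporting the positive part of $\xi$ to its negative part.

The *online dock reallocation problem*, denoted ODR, starts from a given allocation $(d_0,b_0)$. Round $t=1,\dots,T$ proceeds as follows.

- Multimodular functions $c_{t,i}:\mathbb Z_+^2\to\mathbb R_+$ $(i\in N)$ are revealed.
- The algorithm chooses an allocation $(d_t,b_t)$.
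- It pays the service cost $\sum_i c_{t,i}(d_t(i),b_t(i))$ and the movement cost $\mathrm{tr}(x_t-x_{t-1})+\mathrm{tr}(b_t-b_{t-1})$.

Thus the $\ell_1$-distance constraint of [10, 17, 18] is replaced by a price for movement. For the *uniform* metric, in which all positive distances are 1, we have $\mathrm{tr}(\xi)=\|\xi\|_1/2$. A randomized algorithm is *$\alpha$-competitive* if, for every input sequence fixed in advance, its expected cost is at most $\alpha$ times the offline optimum $\mathrm{OPT}$.

Even without bikes, ODR contains metrical task systems [3] and, through large penalties, the $k$-server problem, for which polylogarithmic ratios are known [1, 5]. For general convex costs, the closest results known to us are the following.

**Proposition 1.**

(i) (Sellke [16]) *Chasing nonnegative convex functions in an $m$-dimensional normed space has a deterministic algorithm with competitive ratio $m+1$.*

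(ii) (Bansal and Coester [2]) *Allocating one divisible resource to $n$ points of a weighted star metric, under monotone convex costs at the points, has an algorithm with competitive ratio $O(\log n)$.*

Part (i) gives the ratio $O(n)$ for the continuous relaxation of ODR. Part (ii) covers neither two interacting resources nor general metrics. Our main result handles both at once.

**Theorem 2.**

(i) *For the uniform metric, ODR has an $O(\log n)$-competitive randomized algorithm, and this order is best possible.*

(ii) *For every metric of aspect ratio $\Delta$, ODR has an $O(\log^3 n\,\log^2(2\Delta))$-competitive randomized algorithm.*

Some metrics require the ratio $\Omega(\log^2 n)$ already for one dock [4]. The next theorem shows that neither multimodularity nor the price for moving bikes can be dropped.

**Theorem 3.** *For the uniform metric and suitable $D,B,\ell,u$, every randomized algorithm has competitive ratio $\Omega(\sqrt n)$ in each of the following variants of ODR:*

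(i) *bikes move for free, even if all costs $c_{t,i}$ are linear;*

(ii) *the costs $c_{t,i}$ are arbitrary nonnegative convex functions on $\mathbb R^2$.*

We do not know whether $\Delta$ can be removed from Theorem 2 (ii). It can be removed for one resource with nonincreasing costs, which is the integer counterpart of the problem in [2].

**Theorem 4.** *Suppose that $B=0$ and that every $c_{t,i}$ is a nonnegative, nonincreasing convex function of $x(i)$. Then ODR has an $O(\log^3 n)$-competitive randomized algorithm for every metric.*

To prove Theorem 2, we average the minimizers of a linearly perturbed function and estimate the movement of the average by integration by parts. This is the idea of Sellke's functional Steiner point [16]; see also [6, 12]. Two further ingredients give the improvement over Proposition 1 (i).

The first is a proximity bound independent of $n$ (Lemma 9). It lets us estimate one coordinate instead of all of them. The second is a trimming operation (Lemma 10). It keeps the perturbed function separable and Lipschitz without changing the average, and it expresses the removed part as a convex cost for a whole group of stations. This makes it possible to recurse over a tree, a strategy developed for the $k$-server problem in [7, 1].

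**Remark 5.** The constraint $b(N)\le B$ used in [10, 17, 18] is covered by adding a depot for unused bikes. The depot is a point with zero cost, $x=0$ and $0\le b\le B$, and our proof allows such a point. If moving a bike costs $\beta>0$ times as much as moving a dock, the upper bounds in Theorem 2 are multiplied by $\max\{\beta,1/\beta\}$. Our results concern competitive ratios, and we make no claim about running time.

Theorem 2 is proved in Sections 2 and 3. Theorems 3 and 4 are proved in the Appendix.

## 2. Competitiveness Theorem for Problem ODR

In this section we reformulate ODR and reduce Theorem 2 to a statement about trees.

A function $c:\mathbb Z^2_+\to\mathbb R$ is *multimodular* if $f(p)=c(p_1-p_2,\,p_2-p_3)$ satisfies

$$f(p)+f(q)\ge f(p\vee q)+f(p\wedge q) \tag{2.1}$$

on the lattice $\{p\in\mathbb Z^3\mid p_1\ge p_2\ge p_3\}$. This is equivalent to the three local inequalities used in [10, 18]; see [14, 15].

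We describe station $i$ by the point $y(i)=(d(i),b(i),-x(i))$ of the plane

$$\Pi=\{y\in\mathbb R^3\mid y_1+y_2+y_3=0\}.$$

A *hexagon* is a nonempty, possibly degenerate, subset of $\Pi$ defined by finite integer lower and upper bounds on the three coordinates. The constraints at station $i$ say that $y(i)$ lies in a hexagon $Q_i$. A *fractional allocation* is a vector $y=(y(i))_{i\in N}$ with $y(i)\in Q_i$ and $\sum_i y(i)=(D,B,-D-B)$. Allocations are the integral fractional allocations.

A *$(\Lambda,H)$-tree* is a rooted tree with leaf set $N$ in which every leaf has depth $H\ge1$. Leaves have level $0$ and the root has level $H$. The edge from a node $v$ of level $h(v)$ to its parent has length $\Lambda^{h(v)}$. A node may have only one child.

For a node $v$, let $y(v)$ be the sum of $y(i)$ over the leaves $i$ below $v$, and let $Q_v$ be the Minkowski sum of the corresponding sets $Q_i$. A sum of planar polygons has no new edge directions, so $Q_v$ is a hexagon. Put

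$$\|y-y'\|_{\mathcal T}=\sum_{v\ne\text{root}}\Lambda^{h(v)}\,\|y(v)-y'(v)\|_1 .$$

For the metric of the tree, this equals $\mathrm{tr}(d-d')+\mathrm{tr}(b-b')+\mathrm{tr}(x-x')$. Since $d=x-b$, it lies between the movement cost and twice the movement cost.

Throughout the paper, $\eta=\log_2(3n)$.

**Theorem 6.** *If $\Lambda\ge 20000\,\eta H$, then ODR on a $(\Lambda,H)$-tree has an $O(\eta H)$-competitive randomized algorithm.*

*Proof of Theorem 2.* (i) A $(\Lambda,1)$-tree induces twice the uniform metric, whatever the value of $\Lambda$. This gives the upper bound. With $D=1$, $B=0$ and linear costs, ODR is the uniform metrical task system, whose randomized ratio is $\Omega(\log n)$ [3].

(ii) Scale all costs so that the smallest positive distance is 1. By [9], there is a random ultrametric $\rho'$ with $\rho\le\rho'$ and $\mathbb E\rho'(i,j)=O(\log n)\rho(i,j)$ for all $i,j$. By truncation we may assume $\rho'\le\Delta$.

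Let $H=\lfloor\log_2\Delta\rfloor+1$ and $\Lambda=20000\,\eta H$. Take the classes of the equivalence relation $\rho'(i,j)<\Lambda^h$ as the nodes of level $h$. This defines a $(\Lambda,H)$-tree with metric $\rho_{\mathcal T}$. If the lowest common ancestor of $i\neq j$ has level $h$, then

$$\Lambda^{h-1}\le\rho'(i,j)<\Lambda^h,\qquad 2\Lambda^{h-1}\le\rho_{\mathcal T}(i,j)\le4\Lambda^{h-1}.$$

Hence $\rho\le\Lambda\rho_{\mathcal T}$ and $\mathbb E\rho_{\mathcal T}=O(\log n)\rho$. Running the algorithm of Theorem 6 on this random tree gives the ratio $O(\Lambda\cdot\eta H\cdot\log n)=O(H^2\log^3n)$. ∎

## 3. Proof of Competitiveness Theorem

### 3.1. Proof of Theorem 6

We construct a deterministic fractional algorithm and then round it. The lemmas stated here are proved in the following subsections.

A *demand function* is a nonincreasing convex function $\varphi:\mathbb R\to\mathbb R_+$ with finitely many linear pieces. A *request* is a function on $\Pi$ of the form $y\mapsto\varphi(y_a)$ or $y\mapsto\varphi(-y_a)$, where $a\in\{1,2,3\}$ and $\varphi$ is a demand function. Its Lipschitz constant is that of $\varphi$.

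The first lemma is an analogue of the approximation of submodular functions by directed cuts [8].

**Lemma 7.** *Let $c$ be a nonnegative multimodular cost at station $i$. There is a sum $\tilde c$ of six requests, all with integer breakpoints, such that $c\le\tilde c\le3c$ at every integer point of $Q_i$.*

We write $\tilde c_t(y)=\sum_i\tilde c_{t,i}(y(i))$. The perturbations will have the following density.

**Lemma 8.** *Let $m\le3n$ and $w_1,\dots,w_m>0$. There is a Lipschitz probability density $\mu$ on $\mathbb R^m$ that vanishes outside $\prod_e(-w_e,w_e)$ and satisfies*

$$\int\max_e\, w_e|\partial_e\mu(\theta)|\,d\theta\le4\eta .$$

**The data at a node.** Fix a node $v$ of level $h\ge1$. Let $C$ be its set of children, and put $w=\Lambda^{h-1}$. Consider the complete bipartite graph between $C$ and three *hubs* $1,2,3$, with edge set $A=C\times\{1,2,3\}$.

We regard $z=(z(k))_{k\in C}\in\mathbb R^A$ as a flow in this graph. Each edge gives two opposite arcs, with flows $z_{(k,a)}=z(k)_a$ and $z_{(a,k)}=-z(k)_a$. Norms and inner products are taken in $\mathbb R^A$, so they count each edge once. For $y\in Q_v$, let

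$$P(y)=\Big\{z\ \Big|\ z(k)\in Q_k\ (k\in C),\ \sum_{k\in C}z(k)=y\Big\}.$$

This is a nonempty flow polytope. Flow is conserved at each child, hub $a$ receives $y_a$, and each arc $j$ has a lower bound $z_j\ge l_j$. A request on the position of a child has the form $\varphi(z_j)$ for an arc $j$.

Node $v$ stores a demand function $\psi_j$ for each arc $j$. Let $z^0$ be the vector of initial positions of the children. Initially $\psi_j(s)=w\max\{z^0_j-s,0\}$. Given the current position $y(v)$, define

$$\Psi(z)=\sum_j\psi_j(z_j),\qquad \Gamma(\theta)=\min_{z\in P(y(v))}\big\{\Psi(z)-\langle\theta,z-z^0\rangle\big\}\quad\big(\theta\in\Theta=(-w,w)^A\big).$$

The function $\Gamma$ is concave and Lipschitz. For almost every $\theta$, the minimizer $z(\theta)$ is unique and $\nabla\Gamma(\theta)=z^0-z(\theta)$. Let $\mu$ be the density of Lemma 8 on $\Theta$. Node $v$ assigns to its children the positions

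$$(y(k))_{k\in C}=\bar z:=\int z(\theta)\mu(\theta)\,d\theta\ \in P(y(v)). \tag{3.1}$$

The position of the root is constant. Applying (3.1) from the root downward therefore defines a fractional allocation. At the start, $\Psi(z)=w\|z-z^0\|_1$, so $\Gamma=0$ and $\bar z=z^0$.

The next lemma gives the proximity bounds.

**Lemma 9.**

(i) *Suppose that all $\psi_j$ are $50w$-Lipschitz and that $y(v)$ changes from $y$ to $y'$. Then $\bar z$ changes by at most $2\|y-y'\|_1$ in $\ell_1$-norm, and each value $\Gamma(\theta)$ changes by at most $102w\|y-y'\|_1$.*

(ii) *Suppose that a demand function $\varphi$ is added to $\psi_j$. Let $\kappa(\theta)\ge0$ be the increase of $\Gamma(\theta)$, let $\bar z'$ be the new value of $\bar z$, and put $r=\bar z'_j-\bar z_j$. Then*

$$\|\bar z'-\bar z\|_1\le6r,\qquad r\le\int\kappa\,\|\nabla\mu\|_\infty\,d\theta,\qquad \varphi(\bar z'_j)\le\int\kappa\mu\,d\theta .$$

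Adding requests makes the functions $\psi_j$ steeper. The following operation, which we call *trimming*, restores the Lipschitz bound.

**Lemma 10.** *Suppose that one function $\psi_{j_0}$ has Lipschitz constant in $(50w,51w]$ and that the others are $50w$-Lipschitz. Then there are $50w$-Lipschitz demand functions $\hat\psi_j$ and a $w$-Lipschitz request $\tau$ such that the corresponding $\hat\Psi$ and $\hat\Gamma$ satisfy:*

(i) *$\hat\Psi(z)+\tau(y')\le\Psi(z)$ for all $y'\in Q_v$ and $z\in P(y')$;*

(ii) *$\hat\Gamma(\theta)+\tau(y(v))=\Gamma(\theta)$ for all $\theta\in\Theta$.*

By (ii), trimming changes neither $\nabla\Gamma$ nor $\bar z$.

**The fractional algorithm.** Nodes *send* requests to their parents. A request sent by the root is discarded. When a child of $v$ sends the request $\varphi(z_j)$, the following steps are executed.

- **Step 1.** Add $\varphi$ to $\psi_j$. Recompute the positions of all proper descendants of $v$ by (3.1).
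- **Step 2.** If $\psi_j$ is no longer $50w$-Lipschitz, trim the functions at $v$, and let $v$ send the resulting request $\tau$.

In round $t$, choose a positive integer $R$ such that the Lipschitz constants of the $6n$ requests forming $\tilde c_t/R$ sum to at most $1/\Lambda$. Perform $R$ *passes*. In each pass, the leaves send these $6n$ requests one after another. Among the $R$ fractional allocations held at the beginnings of the passes, output one that minimizes $\tilde c_t$, and call it $y_t$. The internal process continues from its state at the end of the last pass.

A request sent by a node of level $h$ is $\Lambda^{h-1}$-Lipschitz. Hence Lemma 10 applies whenever trimming is needed. A node trims before its parent acts, so its functions are $50w$-Lipschitz whenever its own position changes, and also between rounds.

**Lemma 11.** *For every sequence $(y^*_t)$ of allocations with $y^*_0=y_0$,*

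$$\sum_t\big(\tilde c_t(y_t)+\|y_t-y_{t-1}\|_{\mathcal T}\big)\le O(\eta H)\sum_t\big(\tilde c_t(y^*_t)+\|y^*_t-y^*_{t-1}\|_{\mathcal T}\big).$$

A random vector $Z$ is a *rounding* of a vector $z$ if $\mathbb EZ=z$ and $Z_e\in\{\lfloor z_e\rfloor,\lceil z_e\rceil\}$ for every coordinate $e$. The last lemma extends the online rounding of [1] to two coupled resources.

**Lemma 12.** *One can generate online random allocations $Y_t$, with $Y_0=y_0$, such that $Y_t(v)$ is a rounding of $y_t(v)$ for every node $v$ and*

$$\mathbb E\|Y_t-Y_{t-1}\|_{\mathcal T}\le56\,\|y_t-y_{t-1}\|_{\mathcal T}.$$

The randomized algorithm chooses $Y_t$ in round $t$. The requests in Lemma 7 are linear between consecutive integers, so its expected service cost is at most $\mathbb E\tilde c_t(Y_t)=\tilde c_t(y_t)$. For an offline optimum $(y^*_t)$, the value $\tilde c_t(y_t^*)$ is at most three times the service cost in round $t$. Theorem 6 now follows from Lemmas 11 and 12. ∎

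### 3.2. Proof of Lemma 7

For $a\in\{1,2,3\}$, let

$$\varphi_a(s)=\min\{c(y_1,y_2)\mid y\in Q_i\cap\mathbb Z^3,\ y_a=s\}.$$

Its domain is an interval of integers. The set of $p\in\mathbb Z^3$ with $(p_1-p_2,p_2-p_3,p_3-p_1)\in Q_i$ is a lattice on which (2.1) holds. Both this set and $f$ are invariant under adding $(1,1,1)$.

Choose $p$ and $q$ attaining $\varphi_1(s+1)$ and $\varphi_1(s-1)$, translated so that $(p_1,p_2)=(s+1,0)$ and $(q_1,q_2)=(s,1)$. Then (2.1) gives $\varphi_1(s+1)+\varphi_1(s-1)\ge2\varphi_1(s)$. The same argument shows that $\varphi_2$ and $\varphi_3$ are convex.

Interpolate each $\varphi_a$ linearly and put $\tilde c(y)=\sum_a\varphi_a(y_a)$. Splitting $\varphi_a$ at a minimizer writes it as the sum of a nonincreasing and a nondecreasing nonnegative convex function. We extend both linearly beyond the domain. Thus $\tilde c$ is a sum of six requests, and $\tilde c\le3c$ at integer points by definition.

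Now let $p$ represent an integer point $y\in Q_i$. After translation, a vector attaining $\varphi_a(y_a)$ agrees with $p$ outside one coordinate, and this coordinate is different for the three values of $a$. Two of these three vectors, say $q$ and $q'$, are both $\ge p$ or both $\le p$. Then $p=q\wedge q'$ or $p=q\vee q'$. Since $f\ge0$, inequality (2.1) yields $f(p)\le f(q)+f(q')\le\tilde c(y)$. ∎

### 3.3. Proof of Lemma 8

By scaling we may assume that all $w_e=1$. On $(-1,1)^m$, let

$$\mu(\theta)=\prod_e\frac{\eta+1}{2}\,(1-|\theta_e|)^\eta .$$

With $U_e=1-|\theta_e|$ we have $|\partial_e\mu|=\eta\mu/U_e$ and $\mathbb E\,U_e^{-\eta}=\eta+1$. By Jensen's inequality,

$$\int\max_e|\partial_e\mu|\,d\theta=\eta\,\mathbb E\max_eU_e^{-1}\le\eta\,\big(m(\eta+1)\big)^{1/\eta}\le4\eta,$$

because $m\le2^\eta$ and $\eta+1\le2^\eta$. ∎

### 3.4. Proof of Lemma 9

We use a standard proximity argument (cf. [11]). The difference $z'-z$ of two flows is a sum of flows on simple cycles and simple paths, each sign-compatible with $z'-z$. If $z\in P(y)$ and $z'\in P(y')$, then the paths join hubs and have total value $\|y-y'\|_1/2$. There are only three hubs. Hence every cycle has at most six edges, and every such path has at most four.

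If $g$ is one of the cycle flows, then $z+g\in P(y)$ and $z'-g\in P(y')$. Moreover, every separable convex function $F$ satisfies

$$F(z+g)+F(z'-g)\le F(z)+F(z'). \tag{3.2}$$

We apply this to $F(z)=\Psi(z)-\langle\theta,z-z^0\rangle$, where $\theta$ is such that the old minimizer $z$ and the new minimizer $z'$ are unique.

(i) By (3.2) and uniqueness, the decomposition contains no cycle. Hence $\|z'-z\|_1\le2\|y-y'\|_1$, and integration gives the first claim. The two functions stored on an edge are monotone in opposite directions, so $\Psi$ is $50w$-Lipschitz and $F$ is $51w$-Lipschitz in $\ell_1$-norm. This gives the second claim for almost every $\theta$, and for every $\theta$ by continuity.

(ii) Here the decomposition consists of cycles only. Suppose that one of them has $g_j\le0$. Then $\varphi(z'_j-g_j)\le\varphi(z'_j)$. Since $F(z+g)>F(z)$, inequality (3.2) gives $F(z'-g)<F(z')$. These two facts contradict the optimality of $z'$.

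Thus every cycle has $g_j>0$, and $\|z'-z\|_1\le6(z'_j-z_j)$. Integration gives the first inequality.

For the edge $e$ underlying $j$, integration by parts gives

$$\bar z'_e-\bar z_e=-\int(\partial_e\kappa)\,\mu\,d\theta=\int\kappa\,\partial_e\mu\,d\theta,$$

which proves the second inequality. Finally, $\kappa(\theta)=F(z')+\varphi(z'_j)-F(z)\ge\varphi(z'_j)$. The third inequality follows by Jensen's inequality. ∎

### 3.5. Proof of Lemma 10

Write $y=y(v)$, and let $z^\circ$ minimize $\Psi$ on $P(y)$. By the optimality criterion for piecewise linear convex cost flows, there are numbers $p_j\ge0$ on the arcs and a potential $\pi$ on the vertices such that

$$z^\circ_j\ \text{ minimizes }\ \psi_j(s)+p_js\ \text{ over }s\ge l_j,\qquad p_{(\alpha,\beta)}-p_{(\beta,\alpha)}=\pi(\alpha)-\pi(\beta). \tag{3.3}$$

We call $(p,\pi)$ a *certificate* for the functions $\psi_j$. The second condition implies that $\sum_jp_jz_j$ is constant on $P(y)$.

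**Claim.** *Let $\hat\psi_j$ be demand functions having a certificate $(\hat p,\hat\pi)$ at the same point $z^\circ$. Let $\theta\in\Theta$, and let $z$ attain $\hat\Gamma(\theta)$. Then every slope of $\hat\psi_j$ between $z^\circ_j$ and $z_j$ lies in the open interval $(-\hat p_j-6w,\,-\hat p_j+6w)$.*

To prove the claim, suppose $z_j\neq z_j^\circ$. Choose a cycle flow $g$ with entries $0,\pm1$ that is sign-compatible with $z-z^\circ$ and has $g_j\ne0$. Move from $z$ to $z-\varepsilon g\in P(y)$ for small $\varepsilon>0$.

For every arc $j'$, the term $\hat\psi_{j'}(z_{j'})+\hat p_{j'}z_{j'}$ does not increase, since its argument stays fixed or moves toward a minimizer. By convexity, the term for $j$ decreases by $\varepsilon$ times its largest absolute slope between $z_j^\circ$ and $z_j$. The perturbation term changes by less than $6w\varepsilon$. Optimality of $z$ proves the claim.

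In each of the two cases below, we construct $\hat\psi_j$ and $\tau$ satisfying (i). We then show that (i) is an equality when $y'=y$ and $z$ attains $\hat\Gamma(\theta)$. The inequality gives $\hat\Gamma+\tau(y)\le\Gamma$ and the equality gives the reverse, so (ii) follows.

**Case 1: $p_{j_0}\le44w$.** Let $s_0$ be the breakpoint such that the slopes of $\psi_{j_0}$ are less than $-50w$ exactly to the left of $s_0$. Let $\hat\psi_{j_0}$ agree with $\psi_{j_0}$ on $[s_0,\infty)$ and have slope $-50w$ to the left of $s_0$. Keep all other functions, and put $\tau=0$. Then (i) holds.

By (3.3), the right slope of $\psi_{j_0}$ at $z^\circ_{j_0}$ is at least $-44w$. Hence $z^\circ_{j_0}\ge s_0$, and $(p,\pi)$ is still a certificate. Let $z$ attain $\hat\Gamma(\theta)$. By the claim, all slopes of $\hat\psi_{j_0}$ between $z^\circ_{j_0}$ and $z_{j_0}$ exceed $-50w$. Therefore $z_{j_0}\ge s_0$ and $\hat\Psi(z)=\Psi(z)$.

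**Case 2: $p_{j_0}>44w$.** Write $j_0=(\alpha,\beta)$. We first choose a set $K$ of arcs that contains $j_0$ and has $p_j\ge7w$ for all $j\in K$.

If $p_{(\beta,\alpha)}\ge7w$, let $K=\{(\alpha,\beta),(\beta,\alpha)\}$ and $X=\emptyset$.

Otherwise $\pi(\alpha)-\pi(\beta)>37w$. Let $X$ be the set of vertices reachable from $\alpha$ along arcs $(\alpha',\beta')$ with $\pi(\alpha')-\pi(\beta')<7w$. A simple path from $\alpha$ to $\beta$ has at most five edges, so $\beta\notin X$. Let $K$ be the set of arcs leaving $X$. The potential drops by at least $7w$ along each of them, so $p_j\ge7w$ by (3.3).

For either choice, flow conservation gives

$$\sum_{j\in K}z_j=\sigma(y'):=-\sum_{a\in X\cap\{1,2,3\}}y'_a\qquad(y'\in Q_v,\ z\in P(y')). \tag{3.4}$$

Since $y'_1+y'_2+y'_3=0$, the function $\sigma$ is zero or of the form $\pm y'_a$. This step depends on there being only two resources.

For $j\in K$, define $\hat\psi_j$ by replacing each slope $\lambda$ of $\psi_j$ with $\min\{\lambda+w,0\}$ and keeping the limit at $+\infty$. Keep the other functions. All $\hat\psi_j$ are then $50w$-Lipschitz demand functions. Subtracting $w$ from $p$ on $K$ and from $\pi$ on $X$ gives a certificate $(\hat p,\hat\pi)$ for them, with $\hat p_j\ge6w$ on $K$.

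For $j\in K$, the difference $f_j=\psi_j-\hat\psi_j$ is nonnegative and $w$-Lipschitz. It satisfies

$$f_j(s)\ge f_j(z_j^\circ)-w(s-z_j^\circ)\qquad(s\ge l_j). \tag{3.5}$$

Indeed, for $s\ge z_j^\circ$ this follows from the Lipschitz bound. Between $l_j$ and $z_j^\circ$, the slopes of $\psi_j$ are at most $-p_j\le-w$, so $f_j$ has slope $-w$ there.

Define

$$\tau(y')=\max\Big\{0,\ \sum_{j\in K}f_j(z_j^\circ)-w\big(\sigma(y')-\sigma(y)\big)\Big\}.$$

This is a $w$-Lipschitz request. Property (i) follows from (3.4), (3.5) and $f_j\ge0$.

Finally, let $z$ attain $\hat\Gamma(\theta)$. For $j\in K$, the claim shows that the slopes of $\hat\psi_j$ between $z_j^\circ$ and $z_j$ are negative. So $f_j$ has slope $-w$ there, and (3.5) is an equality at $s=z_j$. Summing over $K$ and using (3.4), we obtain

$$\Psi(z)-\hat\Psi(z)=\sum_{j\in K}f_j(z_j^\circ)=\tau(y).\qquad∎$$

### 3.6. Proof of Lemma 11

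Let the comparison sequence move to $y_t^*$ just before round $t$ is processed. For each node $v$, we use the following totals over all rounds:

- $m_v$ is the $\ell_1$-distance travelled by $y(v)$ in the internal process, and $m_v^*$ is that travelled by $y^*(v)$;
- $E_v$ is the sum of the requests sent by $v$, each evaluated at $y(v)$ at the moment of sending, and $E_v^*$ is the same sum evaluated at $y^*(v)$.

Fix a nonleaf node $v$, and let $z^*=(y^*(k))_{k\in C}$. Let $\Phi_v\ge0$ be the final value of $\Psi(z^*)$. This value starts at zero. It changes when $z^*$ moves, when a request is received, and when $v$ trims. By the Lipschitz bound on $\Psi$ and Lemma 10 (i),

$$\Phi_v+E_v^*\le\sum_{k\in C}E_k^*+50w\sum_{k\in C}m_k^*. \tag{3.6}$$

Let $G_v(\theta)$ be the sum of the increments $\kappa(\theta)$ over all requests received by $v$. By Lemmas 9 (i) and 10 (ii), the final value of $\Gamma$ satisfies

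$$\Gamma(\theta)\ge G_v(\theta)-E_v-102w\,m_v .$$

For an upper bound, replace $y(v)$ by $y^*(v)$ using Lemma 9 (i), and evaluate the objective at $z^*$. This gives

$$\Gamma(\theta)\le\Phi_v+w\sum_{k\in C}m_k^*+102w\,(m_v+m_v^*).$$

Since $m_v^*\le\sum_{k\in C}m_k^*$, we conclude that for every $\theta\in\Theta$,

$$G_v(\theta)\le S_v:=\Phi_v+E_v+204w\,m_v+103w\sum_{k\in C}m_k^*. \tag{3.7}$$

By (3.7) and Lemma 8, the numbers $r$ of Lemma 9 (ii), summed over all requests received by $v$, total at most $4\eta S_v/w$. The children of $v$ move only when $v$ receives a request or when $y(v)$ moves. Lemma 9 therefore gives

$$w\sum_{k\in C}m_k\le24\eta S_v+2w\,m_v. \tag{3.8}$$

Each received request is $(w/\Lambda)$-Lipschitz, so $\varphi(\bar z_j)\le\varphi(\bar z'_j)+wr/\Lambda$. With the last inequality of Lemma 9 (ii), this yields

$$\sum_{k\in C}E_k\le(1+4\eta/\Lambda)\,S_v. \tag{3.9}$$

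We now sum over each level. Let $S_h,\Phi_h,E_h,E_h^*$ be the sums of the corresponding quantities over the nodes of level $h$. Put

$$M_h=\Lambda^h\sum_{h(v)=h}m_v,\qquad M=\sum_hM_h,$$

and define $M_h^*$ and $M^*$ likewise. The root has the same constant position in both processes, so $M_H=M_H^*=0$ and $E_H=E^*_H$. Hence (3.6) telescopes to

$$\sum_{h=1}^H\Phi_h+E_H\le E_0^*+50M^*. \tag{3.10}$$

For $1\le h\le H$, relations (3.7)–(3.9) become

$$S_h=\Phi_h+E_h+\frac{204M_h}{\Lambda}+103M^*_{h-1},\qquad E_{h-1}\le\Big(1+\frac{4\eta}{\Lambda}\Big)S_h, \tag{3.11}$$

$$M_{h-1}\le24\eta S_h+\frac{2M_h}{\Lambda}. \tag{3.12}$$

We have $(1+4\eta/\Lambda)^H\le2$. Applying (3.11) from the root downward and using (3.10), we obtain

$$\max\{E_0,S_1,\dots,S_H\}\le2\Big(E_0^*+153M^*+\frac{204M}{\Lambda}\Big). \tag{3.13}$$

Summing (3.12) now gives

$$M\le48\eta H\,(E_0^*+153M^*)+\frac{9792\,\eta H+2}{\Lambda}\,M .$$

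The last coefficient is less than $1/2$ by the assumption on $\Lambda$. Thus $M=O(\eta H)(E_0^*+M^*)$, and (3.13) gives $E_0=O(E_0^*+M^*)$. Note that $E_0^*=\sum_t\tilde c_t(y_t^*)$ and $M^*=\sum_t\|y_t^*-y^*_{t-1}\|_{\mathcal T}$.

It remains to bound the cost of the outputs. They form a subsequence of the internal trajectory, so their total movement is at most $M$. The value of $\tilde c_t/R$ at the beginning of a pass is at most the contribution of that pass to $E_0+M_0$, by the choice of $R$. Since $y_t$ is the best of the $R$ starting points, $\sum_t\tilde c_t(y_t)\le E_0+M_0$. ∎

### 3.7. Proof of Lemma 12

Suppose that $Y=Y_{t-1}$ has been constructed for $y=y_{t-1}$, and put $y'=y_t$. We define $Y'=Y_t$ from the root downward. At the root, all these vectors equal the same integer point.

Suppose that $Y'(v)$ has been defined. Let $Z,z,z'$ be the vectors of positions of the children of $v$ in $Y,y,y'$, respectively. Put

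$$\delta=\|z'-z\|_1+\mathbb E\|Y'(v)-Y(v)\|_1 .$$

We construct a rounding $Z'$ of $z'$ such that

$$Z'(k)\in\Pi\ \ (k\in C),\qquad\sum_{k\in C}Z'(k)=Y'(v), \tag{3.14}$$

and $\mathbb E\|Z'-Z\|_1\le28\delta$.

We first obtain the correct mean. Let $\tilde Z$ be obtained from $Z$ by adding $Y'(v)-Y(v)$ to one fixed child. Then $\xi=z'-\mathbb E\tilde Z$ is a circulation with $\|\xi\|_1\le\delta$. Write $\xi$ as a nonnegative combination of sign-compatible unit cycle flows. Round the coefficients randomly, preserving their means, and add the resulting circulation to $\tilde Z$. This gives an integer random vector $Z''$ that satisfies (3.14), has mean $z'$, and has $\mathbb E\|Z''-Z\|_1\le2\delta$.

For a random vector $W$, let

$$V(W)=\sum_{e\in A}\mathbb E\,\mathrm{dist}\big(W_e,\,[\lfloor z'_e\rfloor,\lceil z'_e\rceil]\big).$$

Each distance function is linear between consecutive integers. Since $Z$ is a rounding of $z$, we have $V(Z)\le\|z-z'\|_1$. Hence $V(Z'')\le\|z-z'\|_1+\mathbb E\|Z''-Z\|_1\le2\delta$, where we use the sharper form $\mathbb E\|Z''-Z\|_1\le\mathbb E\|Y'(v)-Y(v)\|_1+\delta$ of the preceding estimate.

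Fix a bounded box containing all values of $Z''$. Consider the integer random vectors $Z'$ in this box that are jointly distributed with $Z''$, have mean $z'$, and satisfy (3.14). Choose one minimizing

$$\mathbb E\|Z'-Z''\|_1+13\,V(Z').$$

This is a feasible linear program over a finite set of probabilities, so a minimizer exists.

Suppose that $V(Z')>0$. By symmetry, assume that some outcome $z^1$ has $z^1_e>\lceil z'_e\rceil$. Because the mean is $z'_e$, another outcome $z^2$ has $z^2_e\le\lceil z'_e\rceil-1$. Thus $z^1_e-z^2_e\ge2$.

The two corresponding values of $Y'(v)$ lie in $\Pi$ and differ by at most 1 in each coordinate. Their $\ell_1$-distance is therefore at most 2. So a sign-compatible decomposition of $z^1-z^2$ into unit paths and unit cycles contains at most one path. Consequently, some unit cycle $g$ in it uses $e$.

Move a small probability $\varepsilon$ from $z^1$ to $z^1-g$, and the same probability from $z^2$ to $z^2+g$. This preserves the mean, the box, and (3.14). By convexity no term of $V$ increases, and the term for $e$ decreases by at least $\varepsilon$. The value $\mathbb E\|Z'-Z''\|_1$ increases by at most $12\varepsilon$. This contradicts minimality.

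Hence $V(Z')=0$, so $Z'$ is a rounding of $z'$. Comparison with the candidate $Z''$ gives $\mathbb E\|Z'-Z''\|_1\le26\delta$, and thus $\mathbb E\|Z'-Z\|_1\le28\delta$.

We sample $Z'$ from its conditional distribution given $Z''$, and use it as the positions of the children in $Y'$. The distributions involved depend only on the input seen so far. The bounds defining $Q_i$ are integers, so $Y'$ is an allocation. Multiplying the estimate at $v$ by $\Lambda^{h(v)-1}$ and summing over $v$, we get

$$\mathbb E\|Y'-Y\|_{\mathcal T}\le28\,\|y'-y\|_{\mathcal T}+\frac{28}{\Lambda}\,\mathbb E\|Y'-Y\|_{\mathcal T}.$$

The lemma follows because $\Lambda\ge56$. ∎

## Appendix A. Algorithm for a Single Resource

We prove Theorem 4. By [9] and the depth reduction in [1], every $n$-point metric is dominated by a random tree metric with expected stretch $O(\log n)$, where the tree has leaf set $N$ and depth $H=O(\log n)$. We may assume that it has at most $2n$ edges, with positive lengths $w_e$. It suffices to obtain the ratio $O(\eta H)$ on such a tree. Let $N_e$ be the set of leaves below edge $e$, so that $\mathrm{tr}(\xi)=\sum_ew_e|\xi(N_e)|$.

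Write $c_t(x)=\sum_ic_{t,i}(x(i))$, and define the work function on allocations by

$$W_0(x)=\mathrm{tr}(x-x_0),\qquad W_t(x)=\min_{x'}\{W_{t-1}(x')+c_t(x')+\mathrm{tr}(x-x')\}.$$

The value $W_t(x)$ is the minimum cost of an integer flow with final demands $x$ in a time-expanded network with convex arc costs. Hence $W_t$ is M-convex, and it remains so when separable convex functions are added [14]. For the $k$-server problem, this is the quasiconvexity of [13]. Recall that $F$ is *M-convex* if, for all $x,x'$ in its domain and every $k$ with $x'(k)>x(k)$, there is $j$ with $x'(j)<x(j)$ and

$$F(x)+F(x')\ge F(x+\chi_k-\chi_j)+F(x'-\chi_k+\chi_j), \tag{A.1}$$

where $\chi_k$ is the $k$th unit vector.

Draw $\theta$ once from the density of Lemma 8 on $\prod_e(-w_e/2,w_e/2)$, and put $L_\theta(x)=\sum_e\theta_e\,(x-x_0)(N_e)$. In round $t$, the algorithm chooses the almost surely unique minimizer $x_t$ of $W_{t-1}+c_t-L_\theta$. Let $\Gamma_t(\theta)$ be the minimum value, and put $\Gamma_0=0$.

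Since $|L_\theta(x)-L_\theta(x')|\le\mathrm{tr}(x-x')/2$, the function $W_t-L_\theta$ has the same minimum value and the same minimizer. Therefore

$$c_t(x_t)\le\Gamma_t-\Gamma_{t-1},\qquad \tfrac12\,\mathrm{tr}(x_T-x_0)\le\Gamma_T\le\tfrac32\,\mathrm{OPT}. \tag{A.2}$$

In particular, the total service cost is at most $\frac32\mathrm{OPT}$.

To bound the movement, add $c_{t,1},\dots,c_{t,n}$ to $W_{t-1}-L_\theta$ one at a time. Consider the step that adds $c_{t,i}$ to the current function $F$. Let $x$ and $x'$ be the old and new minimizers, and let $\kappa(\theta)\ge0$ be the increase of the minimum.

We claim that $x'(k)\le x(k)$ for all $k\ne i$. Otherwise, (A.1) and the uniqueness of $x$ give $F(x'-\chi_k+\chi_j)<F(x')$. This exchange does not increase $c_{t,i}$, which contradicts the optimality of $x'$.

Thus $x(N_e)$ weakly increases on the at most $H$ edges above $i$, and weakly decreases on all other edges. By integration by parts, the expected weighted increase is

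$$\sum_{e:\,i\in N_e}w_e\int\kappa\,\partial_e\mu\,d\theta\le H\int\kappa\,\max_ew_e|\partial_e\mu|\,d\theta .$$

For each $\theta$, the increments $\kappa(\theta)$ of all steps sum to $\Gamma_T(\theta)\le\frac32\mathrm{OPT}$. By Lemma 8, the expected total weighted increase is at most $12\eta H\cdot\mathrm{OPT}$.

The total weighted decrease exceeds the total weighted increase by at most $\mathrm{tr}(x_T-x_0)$, which is at most $3\,\mathrm{OPT}$ by (A.2). So the algorithm is $O(\eta H)$-competitive on the tree. ∎

## Appendix B. Proof of the Lower Bounds

We prove Theorem 3 by adapting the Hadamard construction for chasing convex bodies (see [6]). By fixing fewer than half of the stations to be empty, we may assume that $n$ is a power of two. Let $h_1,\dots,h_{n-1}\in\{\pm1\}^n$ be orthogonal to each other and to the all-one vector $\mathbf 1$.

For a positive integer $q$, let $D+B=qn^2$ and $B=n(n-1)/2$, with the trivial bounds $\ell=0$ and $u=(D+B)\mathbf 1$. Start from any allocation with $x_0=qn\mathbf 1$.

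The input consists of independent phases of $n-1$ rounds. In round $s$ of a phase, draw a uniform sign $\sigma_s$, and put $S_s=\{i\mid h_s(i)=-\sigma_s\}$. A station $i\in S_s$ has cost $\max\{x(i)-qb(i),0\}$, and the other stations have cost zero.

Let $x$ and $x'$ be the dock vectors of an online algorithm before and after this round. Its dock movement costs at least $x(S_s)-x'(S_s)$, and its service costs at least $x'(S_s)-qB$. The sign $\sigma_s$ is independent of $x$, so $\mathbb E\,x(S_s)=qn^2/2$. The expected cost of the round is therefore at least $qn/2$, and that of a phase is at least $qn(n-1)/2$.

For an offline solution, put $\xi=n\mathbf 1+\sum_s\sigma_sh_s$. Then

$$\xi\ge0,\qquad\xi(N)=n^2,\qquad\xi(S_s)=B,\qquad\|\xi-n\mathbf 1\|_1\le\sqrt n\,\|\xi-n\mathbf 1\|_2\le n^{3/2}.$$

Keep the docks at $q\xi$ throughout the phase. In round $s$, place $\xi(i)$ bikes at each station $i\in S_s$. This solution has no service cost. In each phase it pays at most $qn^{3/2}$ for docks and at most $n^3/2$ for bikes.

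For (i), take $q=1$. The nonzero costs are then equal to $d(i)$, so they are linear. Since bikes move for free, the ratio is at least $(n-1)/(2\sqrt n)$.

For (ii), take $q=n^2$. The costs are convex, and the offline cost is at most $2qn^{3/2}$ per phase. The ratio is at least $(n-1)/(4\sqrt n)$.

The number of phases is arbitrary, so both bounds remain valid if an additive constant is allowed in the definition of competitiveness. ∎

## References

[1] N. Bansal, N. Buchbinder, A. Mądry, and J. Naor, A polylogarithmic-competitive algorithm for the $k$-server problem. J. ACM 62 (2015), Article 40.

[2] N. Bansal and C. Coester, Online metric allocation and time-varying regularization. Proc. ESA 2022; arXiv:2111.15169.

[3] A. Borodin, N. Linial, and M.E. Saks, An optimal on-line algorithm for metrical task system. J. ACM 39 (1992), 745–763.

[4] S. Bubeck, C. Coester, and Y. Rabani, The randomized $k$-server conjecture is false! Proc. STOC 2023.

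[5] S. Bubeck, M.B. Cohen, Y.T. Lee, J.R. Lee, and A. Mądry, $k$-server via multiscale entropic regularization. Proc. STOC 2018.

[6] S. Bubeck, B. Klartag, Y.T. Lee, Y. Li, and M. Sellke, Chasing nested convex bodies nearly optimally. Proc. SODA 2020.

[7] A. Coté, A. Meyerson, and L. Poplawski, Randomized $k$-server on hierarchical binary trees. Proc. STOC 2008.

[8] N.R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh, On the approximation of submodular functions. arXiv:1304.4948, 2013.

[9] J. Fakcharoenphol, S. Rao, and K. Talwar, A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69 (2004), 485–497.

[10] D. Freund, S.G. Henderson, and D.B. Shmoys, Minimizing multimodular functions and allocating capacity in bike-sharing systems. Oper. Res. 70 (2022), 2715–2731.

[11] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization. J. ACM 37 (1990), 843–862.

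[12] A. Kalai and S. Vempala, Efficient algorithms for online decision problems. J. Comput. Syst. Sci. 71 (2005), 291–307.

[13] E. Koutsoupias and C.H. Papadimitriou, On the $k$-server conjecture. J. ACM 42 (1995), 971–983.

[14] K. Murota, *Discrete Convex Analysis*. SIAM, Philadelphia, 2003.

[15] K. Murota, Note on multimodularity and L-convexity. Math. Oper. Res. 30 (2005), 658–661.

[16] M. Sellke, Chasing convex bodies optimally. Proc. SODA 2020.

[17] A. Shioura, M-convex function minimization under L1-distance constraint and its application to dock reallocation in bike-sharing system. Math. Oper. Res. 47 (2022), 1566–1611.

[18] A. Shioura, An improved proximity bound for bike-dock reallocation problem in bike sharing system. arXiv:2412.06385, 2024.
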